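\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bR}{\mathbb{R}}
\newcommand{\Rz}{R^{-1}\{0\}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\vep}{\varepsilon}

\title{A Short Proof of Branch Separation and Local Recovery\\ for Overparameterized Two-layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo, Zhang and Zhang described when the global minima of a two-layer analytic network that recover the target function become separated from the other global minima, and how gradient flow behaves near them. We give a short proof of their two main theorems, with the same assumptions and sample size thresholds. We derive (i) the separation from a density observation and one chain of prime ideals, and (ii) the rate and direction of convergence from one scalar ratio. The proof uses neither a covering of the zero set by submanifolds nor center manifolds.
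\end{abstract}

\noindent keywords: neural networks, global minima, analytic functions, gradient flow, local recovery

\section{Introduction}

An overparameterized neural network can fit its training data in many ways, and only some of them reproduce the function that generated the data. For two-layer networks with a generic analytic activation, the parameters that do reproduce it form finitely many flat branches \cite{Fukumizu,Simsek}. Luo, Zhang and Zhang \cite[Theorems 2.1 and 2.2]{LZZ} showed that a branch is separated from the remaining global minima once the number of samples reaches its codimension. They also determined the branches at which the loss is Morse--Bott, and described gradient flow near both kinds of branch. This paper gives a simpler proof of these results.

There are two difficulties. The first is that on many branches the Hessian is degenerate in normal directions, however many samples are taken, so the implicit function theorem cannot give separation. The argument of \cite{LZZ} covers the zero set by countably many submanifolds and lowers their dimension sample by sample. It must then keep these submanifolds from accumulating on the branch, and the lemma it uses for this concerns finite unions. We do not study the shape of the zero set. We observe only that a new sample almost surely removes a \emph{dense} subset of the surviving imperfect minima. If those minima still accumulated on a substantial part of the branch, then each sample, and also the distance to the branch, would add one step to a chain of prime ideals. That chain would be too long.

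The second difficulty is the dynamics at a degenerate minimum, which \cite{LZZ} treats with a parameterized family of center manifolds. We instead divide the norm of the residual by the squared distance to the branch. At late times this ratio can cross a high level only downwards. A flow that stays above the level converges exponentially. A flow that falls below it converges slowly and is tangent to the kernel of the Hessian. We also prove that almost every flow near a degenerate branch is slow. This is asserted in \cite[Theorem 2.2(a)]{LZZ}, while the detailed version there, Theorem 5.3(b), takes slowness as a hypothesis.

The principle that each generic sample removes one dimension goes back at least to Sontag \cite{Sontag96}, who proved that one sample more than the number of parameters leaves no imperfect minimum. The use of one generic sample to exclude countably many parameters appears in \cite{LZZ,Sontag26}. Besides \cite{LZZ}, the closest work is that of Yoshida, Ishikawa and Imaizumi \cite{YII}. They bound the dimension of the set of imperfect minima using the theory of real analytic sets, in analogy with Krull's principal ideal theorem. Their theorem concerns randomly chosen interpolators and asks for one sample more than the codimension. Here we must control the closure of that set when the sample size equals the codimension. On the dynamical side, alternatives between slow and fast decay are familiar for evolution equations (see, e.g., \cite{GGH}), and our genericity proof adapts the Lyapunov--Perron uniqueness estimate for stable manifolds.

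Section \ref{sec:glance} states the theorems and Section \ref{sec:prep} prepares the tools, chiefly Proposition \ref{prop:key}. Section \ref{sec:landscape} treats the loss landscape, Section \ref{sec:dynamics} treats gradient flow, and Section \ref{sec:end} concludes.

\section{A Glance at the Results}\label{sec:glance}

\subsection{Notations and Assumptions}

We work under the two assumptions of \cite{LZZ}.

\begin{asmp}[generic activation]
The function $\sigma:\bR\to\bR$ is analytic. Its Taylor coefficients $c_s$ at $0$ are non-zero for $s=0$, for infinitely many even $s$, and for infinitely many odd $s$.
\end{asmp}

\begin{asmp}[finite-feature setting]
With $1\le m_0\le m$ and $x\in\bR^d$, the model and the target are
\[
g(\theta,x)=\sum_{k=1}^m a_k\sigma(w_k\cdot x),\qquad f^*(x)=\sum_{j=1}^{m_0}\bar a_j\sigma(\bar w_j\cdot x).
\]
The $\bar a_j$ are non-zero, and the $\bar w_j$ are distinct and non-zero.
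\end{asmp}

The parameter $\theta=(a_k,w_k)_{k=1}^m$ ranges over $\bR^D$, where $D=(d+1)m$. Given inputs $x_1,\dots,x_n$ with $n\ge1$, put
\[
F_i(\theta)=g(\theta,x_i)-f^*(x_i),\qquad F=(F_1,\dots,F_n),\qquad R=|F|^2 .
\]
Let $J$ be the Jacobian of $F$. Then $\nabla R=2J^\TT F$, and $\Hess R=2J^\TT J$ on $\Rz$. A \emph{flow} is a solution of $\dot\gamma=-\nabla R(\gamma)$. We call $R$ \emph{Morse--Bott} at a critical point if, near that point, the critical set is a submanifold and $\Hess R$ is non-degenerate on its normal spaces. Null sets in an affine space refer to its own Lebesgue measure. In a one-point space only the empty set is null.

\subsection{Local Recovery Problem}

The \emph{perfect} global minima form the closed set $Q^*=\{\theta:g(\theta,\cdot)=f^*\}$. The other points of $\Rz$ are \emph{imperfect}. The problem is to find the parts of $Q^*$ with no imperfect minima nearby, and to describe the flows that start near them.

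\begin{defn}[branch]
Partition $\{1,\dots,m\}$ into non-empty blocks $C_1,\dots,C_r$ with $r\ge m_0$, and set $\bar a_j=0$ for $j>m_0$. The corresponding \emph{branch} $Q$ consists of the $\theta$ for which there are distinct $v_1,\dots,v_r\in\bR^d$ with
\[
w_k=v_j\ \ (k\in C_j),\qquad \sum_{k\in C_j}a_k=\bar a_j\ \ (j\le r),\qquad v_j=\bar w_j\ \ (j\le m_0).
\]
A block $C_j$ is \emph{deficient} if $j>m_0$ and $|C_j|=1$. We write $l$ for the number of deficient blocks.
\end{defn}

These are the sets $Q^r_{P,\pi}$ of \cite{LZZ}. Dropping the word ``distinct'' gives an affine space $L=\overline Q\subseteq Q^*$ of dimension $(m-r)+(r-m_0)d$. Two numbers govern the branch:
\[
N=\operatorname{codim}L=r+(m+m_0-r)d,\qquad \rho=r+(r-l)d .
\]
We have $N\le D$, with strict inequality if $m>m_0$. Counting the neurons in the blocks gives $m\ge m_0+l+2(r-m_0-l)$. Hence $\rho\le N$, with equality exactly when $l=2r-m-m_0$.

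\subsection{Main Results}

\begin{thm}[separation of branches]\label{thm:sep}
Fix $n$. For almost every $(x_1,\dots,x_n)$, every branch $Q$ with $N\le n$ has the following properties.
\begin{itemize}
\item[(a)] There is an open $U\subseteq\bR^D$ such that $U\cap\Rz=U\cap Q=:G$. The set $G$ is open, dense and of full measure in $L$, and $\Hess R$ has rank $\rho$ on $G$.
\item[(b)] If $\rho=N$, then $R$ is Morse--Bott at every point of $G$. If $\rho<N$, then $R$ is Morse--Bott at no point of $Q$.
\end{itemize}
Moreover, for these inputs, if $n\ge D$ then some neighborhood of the whole of $Q^*$ contains no imperfect minimum, and if $n>D$ then $\Rz=Q^*$.
\end{thm}

To state the second theorem, write each parameter as $z+u$ with $z\in L$ and $u$ normal to $L$. For $\theta^*\in G$, let $H=\Hess R(\theta^*)$ and let $\lambda(\theta^*)$ be its least positive eigenvalue. Since the rank is constant, $\lambda$ is continuous on $G$. We split $\bR^D=V_s\oplus V_p\oplus V_c$ orthogonally, where $V_s$ is the range of $H$ and $V_p$ is the direction space of $L$. The projections are $\pi_s,\pi_p,\pi_c$. Thus $\ker H=V_p\oplus V_c$ and $\dim V_c=N-\rho$.

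Let a flow $\gamma=z+u$ converge to $\theta^*\in G$, and put $\xi=\gamma-\theta^*$. We call the flow \emph{fast} if, as $t\to\infty$,
\begin{equation}\label{eq:fast}
|\xi|=O(e^{-\mu t})\ \text{ for every }\mu<\lambda(\theta^*),\qquad |\xi|=O(|\pi_s\xi|).
\end{equation}
We call it \emph{slow} if, for some $c>0$ and as $t\to\infty$,
\begin{equation}\label{eq:slow}
|u|\ge\frac{c}{\sqrt t},\qquad R(\gamma)=O(|u|^4),\qquad |\Hess R(z)\,u|=O(|u|^2),\qquad |\pi_s\xi|=O(|\xi|\,|\pi_c\xi|).
\end{equation}
A fast flow converges at linear rate. A slow flow does not, and it is biased towards $\ker H$: its distance from $\theta^*+\ker H$ is $O(|\xi|^2)$.

\begin{thm}[gradient flow near global minima]\label{thm:flow}
For any inputs, every flow starting in a suitable neighborhood of $\Rz$ converges to a point of $\Rz$, and every point of $\Rz$ is the limit of a non-constant flow.

In the setting of Theorem \ref{thm:sep}, let $\mathcal B$ be the set of initial values whose flow converges to a point of $G$. Then $\mathcal B$ is open and contains $G$. In particular, convergence to $G$ survives small perturbations. Furthermore:
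\begin{itemize}
\item[(a)] if $\rho<N$, the flow from almost every point of $\mathcal B$ is slow;
\item[(b)] if $\rho=N$, the flow from every point of $\mathcal B$ is fast.
\end{itemize}
\end{thm}

As in Sections 4 and 5 of \cite{LZZ}, the conclusions concern generic inputs and almost every point of a branch. Exceptional points do occur.

\medskip
\noindent\textbf{Example.} Take $\sigma=\exp$, $d=m=2$, $m_0=1$ and the branch $\{(\bar a_1,\bar w_1,0,\bar w_1+y):y\neq0\}$, for which $N=\rho=4$. Let four inputs lie near the corners of the unit square. For $|y|=1$ and small $a_2$, solve $F_1=F_2=F_3=0$ for $(a_1,w_1)$ by the implicit function theorem. Up to a non-zero constant, $F_4$ becomes $a_2(\Delta(y)+O(a_2))$, where $\Delta(y)$ is the determinant with rows $(1,x_i^\TT,e^{y\cdot x_i})$. At the exact corners $\Delta(y)=\pm(e^{y_1}-1)(e^{y_2}-1)$. So $\Delta$ changes sign on the unit circle for an open set of inputs, and imperfect minima accumulate at a point of the branch. The Hessian drops rank at that point. For this reason we do not adopt the supplementary claim about all points of a branch in \cite[Theorem 5.3(c)]{LZZ}, whose proof takes the rank to be constant.

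\section{Preparatory Lemmas and Propositions}\label{sec:prep}

Apart from calculus, measure theory and basic ODE theory, the proofs of both theorems use only the following classical facts.
\begin{itemize}
\item[(F1)] A non-zero analytic function on a connected open set has a null zero set \cite{Mityagin}.
\item[(F2)] The ring of germs of real analytic functions at a point of $\bR^D$ is Noetherian \cite{Ruiz}.
\item[(F3)] In a Noetherian ring, every proper radical ideal is a finite intersection of primes. If a prime is generated by $N$ elements, a chain of primes descending from it has at most $N$ strict inclusions (Krull). See \cite[Theorem 7.13 and Corollary 11.16]{AM}.
\item[(F4)] Near a zero of an analytic function $R\ge0$, there are $c>0$ and $\beta\in(0,1)$ such that $|\nabla R|\ge cR^{1-\beta}$ (\L ojasiewicz \cite{Loj}).
\end{itemize}
The last fact is used only for the dynamics, as it is in \cite{LZZ}.

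\subsection{Linear Independence of Neurons}

The first lemma and its dominant-term argument are those of \cite{LZZ}, condensed.

\begin{lemma}[linear independence]\label{lem:indep}
Let $v_1,\dots,v_r\in\bR^d$ be distinct. The functions $\sigma(v_j\cdot x)$, together with the coordinates of $\sigma'(v_j\cdot x)\,x$ for $v_j\ne0$, are linearly independent.
\end{lemma}

\begin{proof}
Suppose $\sum_j[\alpha_j\sigma(v_j\cdot x)+(b_j\cdot x)\sigma'(v_j\cdot x)]\equiv0$, with $b_j=0$ if $v_j=0$. Choose $y$ orthogonal to none of the non-zero vectors among the $v_j$, $v_j-v_k$ and $b_j$. The numbers $p_j=v_j\cdot y$ are distinct. Setting $x=\tau y$ and taking the coefficient of $\tau^s$ for $s\ge1$ gives
\[
c_s\sum_{j:\,p_j\ne0}A_j(s)\,p_j^s=0,\qquad A_j(s)=\alpha_j+s\,\frac{b_j\cdot y}{p_j}.
\]
Suppose some of the affine functions $A_j$ are non-zero, and let $p$ be the largest $|p_j|$ among these indices. Let $A_+$ and $A_-$ be the functions attached to $p$ and $-p$, taken to be zero if absent. Dividing by $p^s$ shows that $A_+(s)+(-1)^sA_-(s)\to0$ along $\{s:c_s\ne0\}$. This set contains infinitely many integers of each parity, so $A_++A_-$ and $A_+-A_-$ both vanish identically, a contradiction. Hence $\alpha_j=0$ and $b_j=0$ whenever $v_j\neq0$. A remaining coefficient with $v_j=0$ vanishes because $\sigma(0)\ne0$.
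\end{proof}

\subsection{A Chain of Prime Ideals}

Put $W_0=\bR^D\setminus Q^*$ and $W_i=\{\theta\in W_{i-1}:F_i(\theta)=0\}$. Thus $W_n$ is the set of imperfect minima.

\begin{defn}[thinning inputs]
The inputs are \emph{thinning} if $W_{i-1}\setminus W_i$ is dense in $W_{i-1}$ for $i=1,\dots,n$.
\end{defn}

\begin{prop}[no accumulation]\label{prop:key}
Let the inputs be thinning, and let $L\subseteq\bR^D$ be any affine subspace of codimension $N\le n$. Then $L\cap\overline{W_n\setminus L}$ is null in $L$.
\end{prop}

\begin{proof}
Put $E_i=W_i\setminus L$, and append the polynomial $F_{n+1}=\operatorname{dist}(\cdot,L)^2$ to the list of residuals. Then for every $i=0,\dots,n$, the function $F_{i+1}$ is non-zero on a dense subset of $E_i$.

Fix $\theta^*\in L$ and work in the ring of analytic germs at $\theta^*$. Let $I_i$ be the radical ideal of germs that vanish on $E_i$ near $\theta^*$. By density and continuity,
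\begin{equation}\label{eq:cancel}
hF_{i+1}\in I_i\quad\Longrightarrow\quad h\in I_i .
\end{equation}
We claim that
\begin{equation}\label{eq:step}
\text{every prime containing $I_i$ and $F_{i+1}$ strictly contains a prime containing $I_i$.}
\end{equation}
To see this, write $I_i=\fq_1\cap\dots\cap\fq_k$ with as few primes as possible. A prime containing $I_i$ contains one of them, say $\fq_1$. Take $h\notin I_i$ lying in all the others ($h=1$ if $k=1$). By \eqref{eq:cancel} we have $hF_{i+1}\notin I_i$, so $F_{i+1}\notin\fq_1$. This proves \eqref{eq:step}.

The germs vanishing on $L$ form a prime ideal $\fp$. It is generated by the $N$ normal coordinates, and it contains $F_{n+1}$. Suppose that $I_n\subseteq\fp$. Since $I_i$ contains $I_{i-1}$ and $F_i$ for $i\ge1$, we can apply \eqref{eq:step} successively for $i=n,n-1,\dots,0$. This gives a chain of primes descending from $\fp$ with $n+1>N$ strict inclusions, contrary to (F3).

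Hence there is $h\in I_n\setminus\fp$. In a small ball about $\theta^*$, the function $h$ vanishes on $\overline{E_n}$ but not identically on $L$. By (F1), $L\cap\overline{E_n}$ is null in that ball. Countably many such balls cover $L$.
\end{proof}

\subsection{Thinning Inputs are Almost Everywhere}

\begin{lemma}[generic inputs]\label{lem:thin}
Almost every $(x_1,\dots,x_n)$ is thinning.
\end{lemma}

\begin{proof}
Fix $x_1,\dots,x_{i-1}$ and a countable dense subset of $W_{i-1}$. For each $\theta$ in this subset, $g(\theta,\cdot)-f^*$ is a non-zero analytic function. By (F1), almost every $x_i$ avoids the zeros of all these functions, and then $W_{i-1}\setminus W_i$ is dense in $W_{i-1}$. Fubini's theorem finishes the proof once the exceptional set is known to be measurable.

Density fails exactly when some rational open ball meets $W_{i-1}$ but not $W_{i-1}\setminus W_i$. The inputs for which a given ball meets a given one of these two sets form the projection of a locally closed set, hence a countable union of compact sets. So the exceptional set is Borel.
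\end{proof}

\subsection{Geometry of $Q^*$}

Call a point of a branch \emph{regular} if every $v_j$ is non-zero and $\sum_{k\in S}a_k\ne0$ for every non-empty proper subset $S$ of a block. The regular points are obtained from $L$ by removing finitely many proper affine subspaces. The first assertion below is due to \cite{Fukumizu,Simsek}.

\begin{lemma}[local form of $Q^*$]\label{lem:geom}
The set $Q^*$ is the union of the branches. Near a regular point of a branch $Q$, the sets $Q^*$, $Q$ and $L$ coincide.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:indep}, $\theta\in Q^*$ if and only if $\sum_ka_k\delta_{w_k}=\sum_{j\le m_0}\bar a_j\delta_{\bar w_j}$ as signed measures. Grouping equal weights gives the first assertion.

Let $\theta\in Q^*$ be close to a regular point with block weights $v_j^*$. Restricting the identity to a small neighborhood of $v_j^*$ gives $\sum_{k\in C_j}a_k\delta_{w_k}=\bar a_j\delta_{v_j^*}$. If the $w_k$ with $k\in C_j$ took two or more values, each value would carry non-zero mass, since the partial sums remain non-zero. But the right side has at most one atom. So these weights agree, their total mass is $\bar a_j$, and they equal $\bar w_j$ if $j\le m_0$. Thus $\theta\in Q$, and $Q\subseteq L\subseteq Q^*$ completes the proof.
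\end{proof}

\section{Loss Landscape Near $Q^*$}\label{sec:landscape}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
By Lemma \ref{lem:thin} we may assume that the inputs are thinning. There are finitely many branches, so it suffices to treat one with $N\le n$.

(a) At a point of $L$, consider the $r$ functions $\sigma(v_j\cdot x)$ and the coordinates of $\sigma'(v_j\cdot x)x$ for the $r-l$ non-deficient blocks. Call these functions $\phi_1,\dots,\phi_\rho$. A neuron in a deficient block has $a_k=0$, so every column of $J$ is a multiple of one of the vectors $(\phi_q(x_i))_{i\le n}$. Hence $\operatorname{rank}J\le\rho$ on $L$.

Fix one regular point. There each of these $\rho$ vectors occurs with a non-zero multiplier, and the $\phi_q$ are independent by Lemma \ref{lem:indep}. The vectors $(\phi_q(x))_{q\le\rho}$, $x\in\bR^d$, therefore span $\bR^\rho$, so $\det(\phi_q(x_i))_{i,q\le\rho}$ is a non-zero analytic function of the inputs. For almost all inputs, some $\rho\times\rho$ minor of $J$ is thus non-zero at our point. By (F1) it is then non-zero almost everywhere on $L$.

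Let $G$ be the set of regular points outside $\overline{W_n}$ at which $\operatorname{rank}J=\rho$. It is open in $L$. It has full measure by Proposition \ref{prop:key}, since $W_n\cap L=\emptyset$. By Lemma \ref{lem:geom}, each point of $G$ has an open neighborhood in which $\Rz$, $Q$ and $G$ coincide. Let $U$ be the union of these neighborhoods.

(b) If $\rho=N$, then for $z\in G$ the map $J(z)$ is injective on the normal space of $L$. So the Hessian is non-degenerate there, and
\[
\langle\nabla R(z+u),u\rangle=2|J(z)u|^2+O(|u|^3)>0
\]
for small normal $u\ne0$, locally uniformly in $z$. The critical set is therefore locally $L$, and $R$ is Morse--Bott.

Conversely, suppose $R$ is Morse--Bott at a point of $Q$. Then it is Morse--Bott at a nearby point of $G$. Since $R$ is locally constant on its critical manifold, near that point the manifold is $\Rz$, which is $L$. Non-degeneracy now gives $\rho=N$.

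Finally, let $n\ge D$. Apply Proposition \ref{prop:key} to the first $D$ inputs, with $L$ an arbitrary point. It says that $W_D$ has no accumulation point in $\bR^D$. So the complement of $W_D$ is an open neighborhood of $Q^*$. A discrete set has no proper dense subset, so $W_{D+1}=\emptyset$ if $n>D$.
\end{proof}

\begin{remark}[fewer samples]
For $n\le\rho$, the same argument with an $n\times n$ minor shows that, for almost all inputs, $J$ is onto at almost every point of $Q$. For $n\le(d+1)m_0$ it is onto at every point of $Q^*$, because the columns belonging to the target weights suffice. Near a point where $J$ is onto, $\Rz$ is a manifold of codimension $n$ and $|\nabla R|^2\ge cR$. So $R$ is Morse--Bott and flows converge at linear rate. This gives the small-sample cases considered in \cite{LZZ}.
\end{remark}

\section{Dynamics of Gradient Flow Near $Q^*$}\label{sec:dynamics}

\subsection{Limiting Set}

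The first half of the next lemma is \L ojasiewicz's classical argument. The second shortens the compactness argument of \cite[Proposition 5.1]{LZZ}.

\begin{lemma}[limits of flows]\label{lem:limit}
Let $R(\theta^*)=0$ and let $B$ be a sufficiently small closed ball centered at $\theta^*$. Every flow starting close enough to $\theta^*$ stays in $B$ and converges to a zero of $R$. Some non-constant flow converges to $\theta^*$.
\end{lemma}

\begin{proof}
Take $B$ so that (F4) holds on it. Along a non-constant flow in $B$ we have $-\frac{d}{dt}R^\beta\ge c\beta|\dot\gamma|$. So the length traveled in $B$ from time $t$ onward is at most $CR(\gamma(t))^\beta$, with $C=1/(c\beta)$. Hence flows starting near $\theta^*$ cannot leave $B$. Any flow that stays in $B$ converges to a critical point $\gamma(\infty)$, which is a zero of $R$ by (F4), and
\begin{equation}\label{eq:tail}
|\gamma(t)-\gamma(\infty)|\le CR(\gamma(t))^\beta .
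\end{equation}

Since $\sigma(0)\neq0$, we have $R\not\equiv0$. So there are $\theta_j\to\theta^*$ with $R(\theta_j)>0$. For large $j$ their flows stay in $B$, and by \eqref{eq:tail} the limits of these flows tend to $\theta^*$. In backward time, $R$ grows at rate at least $c^2R(\theta_j)^{2-2\beta}$ while the flow is in $B$, so the flow reaches $\partial B$. Restart it at the first such point and call it $\gamma_j$. A subsequence of $\gamma_j(0)$ converges to a point of $\partial B$. The flow $\gamma$ from that point stays in $B$ by continuous dependence. Letting $j\to\infty$ in \eqref{eq:tail} for $\gamma_j$ gives $|\gamma(t)-\theta^*|\le CR(\gamma(t))^\beta$, and the right side tends to $0$.
\end{proof}

\subsection{Convergence Rate and Limiting Direction}

From now on $G$ is as in Theorem \ref{thm:sep}.

\begin{lemma}[fast or slow]\label{lem:dich}
A flow converging to $\theta^*\in G$ is either fast or slow. If $\rho=N$, it is fast.
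\end{lemma}

\begin{proof}
Constant flows are fast. A non-constant flow $\gamma=z+u$ never meets $\Rz$, so $F=F(\gamma)\ne0$ and $u\ne0$. For large $t$ we have $z\in G$, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
F=J(z)u+O(|u|^2),\qquad J(\gamma)=J(z)+O(|u|).
\end{equation}
Fix $0<\mu<\lambda(\theta^*)$. We compare $|F|/|u|^2$ with a large constant $K$.

Every $y$ in the range of $J(z)$ satisfies $2|J(z)^\TT y|^2\ge\lambda(z)|y|^2$. If $|F|\ge K|u|^2$, then by \eqref{eq:taylor} the vector $F$ lies within $O(|F|/K)$ of that range. Therefore
\[
\sqrt2\,|J(\gamma)^\TT F|\ge\bigl(\sqrt{\lambda(z)}-O(1/K)-O(|u|)\bigr)|F|,
\]
with constants independent of $K$. We can thus fix $K$ so that, at all late times,
\begin{equation}\label{eq:above}
|F|\ge K|u|^2\quad\Longrightarrow\quad \frac{d}{dt}\log|F|=-\frac{2|J(\gamma)^\TT F|^2}{|F|^2}\le-\mu .
\end{equation}
On the other side of the level, \eqref{eq:taylor} gives $J(\gamma)u=F+O(|u|^2)$, so
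\begin{equation}\label{eq:below}
|F|\le K|u|^2\quad\Longrightarrow\quad \frac{d}{dt}|u|^2=-4\langle J(\gamma)u,F\rangle=O(|u|^4).
\end{equation}
When the ratio $|F|/|u|^2$ equals $K$, both estimates apply, and its logarithmic derivative is at most $-\mu+O(|u|^2)<0$. So the ratio is either above $K$ for all large $t$, or at most $K$ for all large $t$.

In the first case $|F|=O(e^{-\mu t})$ by \eqref{eq:above}. Since $|\dot\gamma|=O(|F|)$, integrating from $t$ to $\infty$ with \eqref{eq:above} gives $|\xi|=O(|F|)$. As $F=J(\theta^*)\pi_s\xi+O(|\xi|^2)$, we also get $|\xi|=O(|\pi_s\xi|)$.

In the second case $|u|^{-2}$ has bounded derivative by \eqref{eq:below}, so $|u|\ge c/\sqrt t$. Also $R=O(|u|^4)$ and $J(z)u=O(|u|^2)$. Since $J(\theta^*)$ annihilates $z-\theta^*$,
\[
J(\theta^*)\xi=J(z)u+O(|z-\theta^*|\,|u|)=O(|\xi|\,|u|).
\]
Hence $|\pi_s\xi|=O(|\xi|\,|u|)=o(|u|)$. Because $u=\pi_s\xi+\pi_c\xi$, it follows that $|\pi_c\xi|/|u|\to1$. This proves \eqref{eq:slow}. It also shows that the second case cannot occur when $V_c=0$, that is, when $\rho=N$.

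The rates in the two cases are incompatible, so the case does not depend on $\mu$. The first case therefore gives \eqref{eq:fast}.
\end{proof}

\begin{lemma}[fast flows are exceptional]\label{lem:null}
If $\rho<N$, the initial values of fast flows form a null set in $\bR^D$.
\end{lemma}

\begin{proof}
By countable covering, it suffices to treat the fast flows whose limits lie near a given $\theta^*\in G$. Move $\theta^*$ to the origin and put $\mu=\lambda(\theta^*)/2$. For small $\vep>0$, let $S$ be the closed set of initial values whose flow lies, for every $t\ge0$, in the convex set
\[
T_t=\{z+u:\ |z|\le\vep,\ |u|\le\vep e^{-\mu t}\}.
\]
By \eqref{eq:fast} and the continuity of $\lambda$, a fast flow with limit near $0$ lies in $S$ at some integer time. The flow maps are diffeomorphisms between open sets, so it is enough to show that $S$ is null. By Fubini's theorem, this follows if $S$ meets each translate of $V_c$ at most once.

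Let $\eta$ be the difference of two flows starting in $S$, with $\eta(0)\in V_c$, and put
\[
M=\sup_{t\ge0}\bigl(|\pi_p\eta|+e^{\mu t}|\eta-\pi_p\eta|\bigr)\le4\vep .
\]
The map $\Psi(\theta)=\nabla R(\theta)-H\theta$ vanishes on $L$ and has zero derivative at $0$. On $T_t$ we thus have $\partial_u\Psi=O(\vep)$ and $\partial_z\Psi=O(|u|)=O(\vep e^{-\mu t})$. Consequently
\[
\dot\eta=-H\eta+O(\vep Me^{-\mu t}),
\]
with a constant independent of $\vep$ and of the two flows. Integrate the $V_p$ and $V_s$ components forward from $t=0$, where they vanish, using $H\ge2\mu$ on $V_s$. Integrate the $V_c$ component backward from $t=\infty$, where it vanishes. We obtain
\[
|\pi_p\eta|=O(\vep M),\qquad |\pi_s\eta|+|\pi_c\eta|=O(\vep Me^{-\mu t}).
\]
So $M=O(\vep M)$. For small $\vep$ this forces $M=0$.
\end{proof}

\subsection{Local Recovery}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
The assertions about $\Rz$ are Lemma \ref{lem:limit}. Applying that lemma at the points of $G$ with $B\subseteq U$ shows that $\mathcal B$ contains an open neighborhood of $G$. Every flow from $\mathcal B$ enters this neighborhood, so $\mathcal B$ is open by continuous dependence. Part (a) follows from Lemmas \ref{lem:dich} and \ref{lem:null}, and part (b) from Lemma \ref{lem:dich}.
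\end{proof}

In particular, all flows starting near a point of $G$ converge to parameters that represent $f^*$. This is the recovery stability of \cite{LZZ}. By the last assertion of Theorem \ref{thm:sep}, it holds at every point of $Q^*$ when $n\ge D$.

\begin{remark}[another form of the bias]
The center manifold argument of \cite{LZZ} measures the bias in coordinates that move with the base point $z$. That is the third estimate in \eqref{eq:slow}. Theorem 5.3(b) of \cite{LZZ} records it with the projections frozen at the limit, as $|\pi_s\xi|=O(|\pi_c\xi|^2)$ for almost every $\theta^*$. Passing to this form requires a bound on the drift $z-\theta^*$. We obtain one from two further published results, neither of which is used above.

First, the existence of Thom $(a_f)$ stratifications \cite[Theorem 2.2]{Loi} gives, for almost every $\theta^*\in G$, that $|\pi_p\nabla R(\theta)|=o(|\nabla R(\theta)|)$ as $\theta\to\theta^*$ outside $L$. Second, along a non-constant flow converging to $\theta^*$ there is $\kappa>0$ such that $R\asymp|\xi|^\kappa$ and $|\xi|\,|\nabla R|\ge cR$ at late times \cite[Proposition 6.2 and Lemma 4.3]{KMP}.

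By the second result, (F4) holds along the flow with $\beta=1/\kappa$, so the remaining length is $O(R^{1/\kappa})=O(|\xi|)$. By the first, $|z-\theta^*|\le\int_t^\infty|\pi_p\dot\gamma|=o(|\xi|)$. For a slow flow this gives $|\xi|\sim|u|\sim|\pi_c\xi|$, and the last estimate in \eqref{eq:slow} becomes $|\pi_s\xi|=O(|\pi_c\xi|^2)$.
\end{remark}

\section{Conclusion and Discussion}\label{sec:end}

The two-layer architecture enters the proof through the description of $Q^*$ and the computation of $N$ and $\rho$. Proposition \ref{prop:key} and Lemma \ref{lem:thin} use only that the model and the target are analytic. Section \ref{sec:dynamics} needs an analytic least-squares loss whose zero set is locally affine, with Hessian of constant rank along it. The same arguments therefore apply to a deeper analytic network wherever its perfect minima locally form an affine space. Finding those pieces is a separate problem, as is deciding when training from a distant initialization reaches them.

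\end{document}
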